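# A sharp uniform perturbation bound for the minimal solution of multilinear PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the change in the minimal nonnegative solution $\mathbf m\in\mathbb R^n$ of $\mathbf x=(1-\alpha)\mathbf v+\alpha\mathcal P\mathbf x^2$ when $\mathbf v$ and $\mathcal P$ are replaced by stochastic data with the same zero pattern. If $\mathbf v$ and each column of $\mathcal P$ move by at most $\Delta$ in Hilbert's projective metric, then $\mathbf m$ moves by at most $(2^n-2)\Delta$. This holds for every $\alpha\in(0,1)$ and every $\Delta$, with no data-dependent condition number. The constant is optimal at the singular value $\alpha=1/2$, and within a factor $2$ of optimal for every other $\alpha$. For the same perturbations we prove two bounds that do not involve $n$: the inequality $\|\tilde{\mathbf m}-\mathbf m\|_\infty\le\Delta$ and, for $\alpha\ne1/2$, a relative bound on each entry that is logarithmic in its size. For tensors of order $q+1\ge4$, we determine the optimal constant up to a factor $q+1$ at $\alpha=1/q$.

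**Key words.** multilinear PageRank, componentwise error, Hilbert metric, convex order

## 1. Introduction

The subject of this paper is the *multilinear PageRank* equation

$$\mathbf x=(1-\alpha)\mathbf v+\alpha\mathcal P\mathbf x^2,\qquad(\mathcal P\mathbf x^2)_i=\sum_{j,k=1}^np_{ijk}x_jx_k,\tag{1.1}$$

where $\alpha\in(0,1)$, $\mathbf v$ is a stochastic vector, and $\mathcal P$ is a stochastic tensor, that is, $p_{ijk}\ge0$ and $\sum_ip_{ijk}=1$. It was introduced by Gleich, Lim and Yu [6]. It has a minimal nonnegative solution $\mathbf m$, which for $\alpha\le1/2$ is the only stochastic solution [10, 13]. At $\alpha=1/2$ the Jacobian at $\mathbf m$ is singular.

Normwise perturbation bounds for (1.1) were given by Li et al. [9] and by Fasino and Tudisco [4], under contraction-type conditions. Najafi Kalyani and Poloni [11] studied the componentwise error $d(\tilde{\mathbf m},\mathbf m)=\max_i|\tilde m_i-m_i|/m_i$. Their Theorem 4.4 is the closest earlier result. It concerns $\alpha<1/2$ and stochastic perturbations of $\mathbf v,\mathcal P$ of componentwise relative size $\varepsilon$. With $\gamma=(1+\varepsilon)^{n-1}/(1-\varepsilon)^n$, it gives

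$$d(\tilde{\mathbf m},\mathbf m)\le2\omega\gamma\varepsilon\qquad\text{if}\quad2\alpha(1+\varepsilon)<1\quad\text{and}\quad\varepsilon+\varepsilon^2<\frac1{4\gamma^2\omega^2}.\tag{1.2}$$

Here $\omega=\max_i(S^T\mathbf m)_i/m_i$, and $S$ is a partial inverse built from the Jacobian [11, Theorem 3.4]. The next example shows that $\omega$ can be arbitrarily large on a well-conditioned problem.

**Example 1.** Let $\mathbf v=(1-\delta,\delta)^T$ with $0<\delta<1$, and $\mathcal P\mathbf x^2=(x_1^2,\ 2x_1x_2+x_2^2)^T$. For $\alpha<1/2$ the partial inverse is $S=(1-2\alpha m_1)^{-1}I_2$, so

$$\omega=\big((1-2\alpha)^2+4\alpha(1-\alpha)\delta\big)^{-1/2}.$$

As $\alpha\to1/2$, we have $\omega\to\delta^{-1/2}$, and the range of $\varepsilon$ allowed in (1.2) shrinks to zero. Yet at $\alpha=1/2$ we have $m_2=\sqrt\delta$, whose relative change is about half that of $\delta$.

We remove $\omega$, both smallness conditions, and the restriction on $\alpha$. For every $\alpha\in(0,1)$ and all stochastic perturbations of relative size $\varepsilon<1$, we prove

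$$d(\tilde{\mathbf m},\mathbf m)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{2^n-2}-1.\tag{1.3}$$

In Example 1 this equals $4\varepsilon/(1-\varepsilon)^2$, whatever $\alpha$ and $\delta$ are. Inequality (1.3) follows from our main result, Theorem 4.2: in Hilbert's metric, the map from the data to $\mathbf m$ is Lipschitz with constant $2^n-2$. At $\alpha=1/2$ this is exactly the best Lipschitz constant, and for no $\alpha$ can it be reduced by more than half.

On a particular large problem, $\omega$ can be much smaller than $2^n$, so (1.2) remains useful. For large $n$ we give two further estimates, which depend on neither $n$ nor $\omega$. To first order, they bound the amplification of relative errors in $m_i$ by a multiple of $1/m_i$ for all $\alpha$, and by a multiple of $1+\log(1/m_i)/|1-2\alpha|$ for $\alpha\ne1/2$.

The model for (1.3) is O'Cinneide's theorem [12] on the stationary vector of an irreducible Markov chain. It has the same form with exponent $n-1$; see [8, Theorem 3] for this version. The linear result can be read off the matrix tree theorem, whereas our argument is probabilistic. As Thiede, Van Koten and Weare [15] do for Markov chains, we integrate a bound on logarithmic derivatives along a path of data. We regard the derivatives of $\log m_1,\dots,\log m_n$ as the values of one random variable, and show that it satisfies an inequality in the convex order [14]. The main step is to prove that this inequality limits the gaps between its values.

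Section 2 collects notation and basic facts, and Section 3 proves the gap estimates. Section 4 derives the main bound, for tensors of any order at least three, and Section 5 the bounds independent of $n$. Section 6 constructs extremal examples, and Section 7 lists what remains open.

## 2. Useful facts

### 2.1. Tensor notation

We work with the equation of degree $q\ge2$,

$$\mathbf x=(1-\alpha)\mathbf v+\alpha\mathcal P\mathbf x^q,\qquad\mathcal P\mathbf x^q=\sum_{J\in\{1,\dots,n\}^q}x_{j_1}\cdots x_{j_q}\,\mathbf p_J,\tag{2.1}$$

where $\mathbf v$ and the *columns* $\mathbf p_J$ of $\mathcal P$ are stochastic vectors. We set $\mathbf p_\emptyset=\mathbf v$. The letter $C$ stands for either $\emptyset$ or a tuple $J$, and $p_{iC}$ is the $i$th entry of $\mathbf p_C$. We also define

$$K_n=2\,\frac{q^{n-1}-1}{q-1},\qquad\text{so that}\quad K_1=0,\quad K_{n+1}=qK_n+2.$$

For $q=2$ we have $K_n=2^n-2$.

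### 2.2. Componentwise distances

For nonzero nonnegative vectors with the same support, Hilbert's projective distance is

$$d_H(\tilde{\mathbf x},\mathbf x)=\max_{x_i>0}\log\frac{\tilde x_i}{x_i}-\min_{x_i>0}\log\frac{\tilde x_i}{x_i}.$$

It has been used for sensitivity analysis in Bayesian networks [2] and for contraction estimates for tensors [5]. For two sets of stochastic data with the same zero pattern, we put

$$\Delta=\max_Cd_H(\tilde{\mathbf p}_C,\mathbf p_C).\tag{2.2}$$

We extend $d$ entrywise to tensors, with $0/0=0$. If $d(\tilde{\mathbf v},\mathbf v)$ and $d(\tilde{\mathcal P},\mathcal P)$ are at most $\varepsilon<1$, then $\Delta\le\log\frac{1+\varepsilon}{1-\varepsilon}$. If $\tilde{\mathbf x}$ and $\mathbf x$ have the same sum, then $1$ lies between the smallest and the largest ratio $\tilde x_i/x_i$, and hence

$$d(\tilde{\mathbf x},\mathbf x)\le e^{d_H(\tilde{\mathbf x},\mathbf x)}-1.\tag{2.3}$$

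### 2.3. Results on the minimal solution

The following facts are standard; compare [6, 10, 13]. Part 3 is the usual duality between supercritical and subcritical branching processes [1].

**Lemma 2.1.** *Let $\mu$ be the smallest nonnegative fixed point of $f(y)=1-\alpha+\alpha y^q$.*

1. *Equation (2.1) has a minimal nonnegative solution $\mathbf m$. Its entries sum to $\mu$, and its support depends only on the zero pattern of $\mathbf v$ and $\mathcal P$.*
2. *For $\alpha\le1/q$, $\mathbf m$ is the only stochastic solution, and it is continuous in $(\alpha,\mathbf v,\mathcal P)$.*
3. *For $\alpha>1/q$, we have $\mu<1$, and $\mathbf m/\mu$ is the minimal solution for the same $\mathbf v,\mathcal P$ and the parameter $\alpha'=\alpha\mu^{q-1}<1/q$. If $q=2$, then $\alpha'=1-\alpha$.*

*Proof.* The fixed-point iterates for (2.1) started at $\mathbf 0$ increase and lie below every nonnegative solution. Their sums are the iterates of $f$, which tend to $\mu\le1$. Their supports are determined by the zero pattern. This proves part 1.

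The function $f$ is strictly convex on $[0,\infty)$, with $f(1)=1$ and $f'(1)=q\alpha$. If $q\alpha\le1$, then $\mu=1$, so a stochastic solution dominates $\mathbf m$ and has the same sum. This gives uniqueness, and continuity follows by compactness. If $q\alpha>1$, then $0<\mu<1$ and $q\alpha'=f'(\mu)<1$. Since $1-\alpha'=(1-\alpha)/\mu$, division by $\mu$ is a bijection between the nonnegative solutions of the two equations. For $q=2$ we have $\mu=(1-\alpha)/\alpha$. ∎

## 3. Gap estimates from a convex-order inequality

Random variables in this section take finitely many values. An *atom* is a value taken with positive probability, and $\operatorname{osc}X$ is the largest atom of $X$ minus the smallest. We write $y^+=\max(y,0)$ and

$$\psi(y)=\max_{0\le u\le1}\big(uy+u(1-u)\big)=\begin{cases}0,&y\le-1,\\(1+y)^2/4,&|y|\le1,\\y,&y\ge1.\end{cases}$$

This function is convex, with $0\le\psi'\le1$ and $\psi(y)-\psi(-y)=y$.

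**Definition 3.1.** Let $\Sigma$ be the sum of $q$ independent copies of $X$. We call $X$ *$q$-admissible* if $\mathbb EX=0$ and

$$q\,\mathbb E(X-c)^+\le(q-1)\psi(-c)+\mathbb E\psi(\Sigma-c)\qquad\text{for all }c\in\mathbb R.$$

We first show that extreme values can be truncated.

**Lemma 3.2.** *Let $X$ be $q$-admissible, and let $\hat X$ be the point of a fixed closed interval nearest to $X$. Let $\hat\Sigma=\hat X_1+\dots+\hat X_q$ be a sum of independent copies of $\hat X$. For every $c$ in the interval,*

$$q\,\mathbb E(\hat X-c)^+\le(q-1)\psi(-c)+\mathbb E\psi(\hat\Sigma-c),\tag{3.1}$$

$$q\,\mathbb E(c-\hat X)^+\le(q-1)\psi(c)+\mathbb E\psi(c-\hat\Sigma).\tag{3.2}$$

*Moreover, $-X$ is $q$-admissible.*

*Proof.* Let $G(y_1,\dots,y_q)=\sum_j(y_j-c)^+-\psi(\sum_jy_j-c)$. Admissibility says that $\mathbb EG(X_1,\dots,X_q)\le(q-1)\psi(-c)$. Since $0\le\psi'\le1$, in each variable $G$ is nonincreasing on $(-\infty,c]$ and nondecreasing on $[c,\infty)$. Truncation moves each variable towards $c$ without crossing it, so it cannot increase $G$. This proves (3.1).

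Adding $q(c-\mathbb E\hat X)$ to both sides gives (3.2). For the interval $\mathbb R$, (3.2) is the admissibility of $-X$. ∎

### 3.1. Intervals containing the origin

The next lemma finds an atom close to one of the two ends of an interval. Its proof adds an inequality for the upper tail to one for the lower tail, each divided by the mass of its tail.

**Lemma 3.3.** *Let $X$ be $q$-admissible, let $b\le0\le a$, and set $g=(q-1)(a-b)+2$. If $X$ has an atom outside $[b,a]$, then it has one in $(b-g,b)\cup(a,a+g)$.*

*Proof.* Suppose not. Truncate $X$ to $[b-g,a+g]$, and put

$$s=\Pr(\hat X=a+g),\qquad t=\Pr(\hat X=b-g).$$

All other atoms of $\hat X$ lie in $[b,a]$, and $s+t>0$. Replacing $X$ by $-X$ if necessary, assume $s>0$. Set

$$B=1-(q-1)b,\qquad B'=1+(q-1)a,\qquad\text{so that}\quad B+B'=g.$$

Let $Z=\hat X_1+\dots+\hat X_{q-1}$. Let $N_+$ and $N_-$ count the summands of $Z$ equal to $a+g$ and to $b-g$. Then $Z-g(N_+-N_-)$ is a sum of $q-1$ numbers in $[b,a]$. Hence there is a random $y\in[1,g-1]$ with

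$$B+Z=y+g(N_+-N_-),\qquad B'-Z=(g-y)+g(N_--N_+).\tag{3.3}$$

Neither quantity lies in $(-1,1)$, so $\psi$ agrees with the positive part on both.

Apply (3.1) with $c=qa+1=a+g-B$. The left side is $qsB$, and $\psi(-c)=0$. The term $\psi(\hat\Sigma-c)$ vanishes unless some $\hat X_j$ equals $a+g$. Share this term equally among all such indices $j$. By symmetry,

$$\mathbb E\psi(\hat\Sigma-c)=qs\,\mathbb E\frac{\psi(B+Z)}{N_++1},$$

and therefore

$$B\le\mathbb E\frac{(B+Z)^+}{N_++1}.\tag{3.4}$$

If $t=0$, then $B+Z\ge1$ and $\hat X\le X$, so $\mathbb EZ\le0$. Since $\Pr(N_+\ge1)>0$, the right side of (3.4) is strictly less than $\mathbb E(B+Z)\le B$. This is a contradiction.

If $t>0$, the same computation applied to (3.2) with $c=qb-1=b-g+B'$ gives $B'\le\mathbb E[(B'-Z)^+/(N_-+1)]$. Adding (3.4), we get

$$g\le\mathbb E\left[\frac{(B+Z)^+}{N_++1}+\frac{(B'-Z)^+}{N_-+1}\right].\tag{3.5}$$

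We evaluate the bracket using (3.3).

- If $N_+=N_-$, it equals $g/(N_++1)$.
- If $N_+>N_-$, its second term vanishes and its first is at most $(y+gN_+)/(N_++1)<g$.
- If $N_->N_+$, it is less than $g$ in the same way.

Thus the bracket is at most $g$, with equality only when $N_+=N_-=0$. That event has probability less than $1$, which contradicts (3.5). ∎

### 3.2. Intervals near the origin in the quadratic case

Lemma 3.3 lets us grow an interval from the origin, gaining an atom at each step. To obtain the exact constant we must start from an atom instead. This requires two more lemmas.

**Lemma 3.4.** *Let $X$ be $2$-admissible and $0<b\le1$. If $X$ has no atom in $(b-2,b)$, then $\Pr(X<b)\ge b$. In particular, every $2$-admissible $X$ has an atom in $(-1,1)$.*

*Proof.* Let $t=\Pr(X<b)$. Since $X$ has mean zero and takes values in $(-\infty,b-2]\cup[b,\infty)$, we have $0<t<1$.

Suppose $\eta=b-t>0$, and note that $\eta<1$. Truncate to $[b-2,b]$, so that $\hat X$ takes only the two endpoint values. Inequality (3.2) with $c=2t-1\in[b-2,b]$ reads

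$$2t(1+t-\eta)\le t^2+t^2(3-2\eta)+2t(1-t)(1-\eta)^2.$$

The left side minus the right side equals $2t(1-t)\eta(1-\eta)>0$, a contradiction. Hence $t\ge b$.

For $b=1$ this is incompatible with $t<1$, which proves the last assertion. ∎

**Lemma 3.5.** *For $q=2$, Lemma 3.3 holds for every interval $[b,a]$ that meets $[-1,1]$.*

*Proof.* By Lemma 3.3 and symmetry, we may assume $0<b\le1$. Here $g=a-b+2\ge2$. Suppose that there is no atom in $(b-g,b)\cup(a,a+g)$. Define $\hat X,s,t$ as in the proof of Lemma 3.3, and let $M=\mathbb E[X\mathbf 1_{\{b\le X\le a\}}]$. Lemma 3.4 gives $t\ge b$.

Apply (3.2) with $c=2b-1$, for which $c\le b$, $c-(b-g)=a+1$ and $\psi(c)=b^2$. The term $\psi(c-\hat\Sigma)$ equals $2g-1$ if both summands are $b-g$. It equals $a+1-x$ if one summand is $b-g$ and the other is $x\in[b,a]$. It vanishes otherwise. Thus

$$2t(a+1)\le b^2+t^2(2g-1)+2t\big((1-s-t)(a+1)-M\big).$$

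This rearranges to $2t(M+s(a+1))\le b^2+t^2(1-2b)$. Using $b\le t$, we obtain

$$M+s(a+1)\le t(1-b).\tag{3.6}$$

If $s=0$, then $\mathbb EX=0$ gives $M\ge t(g-b)\ge t(2-b)$, contradicting (3.6).

If $s>0$, apply (3.1) with $c=2a+1$, for which $a+g-c=1-b\ge0$ and $\psi(-c)=0$. The term $\psi(\hat\Sigma-c)$ equals $2g-1$ if both summands are $a+g$. It equals $1-b+x$ if one summand is $a+g$ and the other is $x\in[b,a]$. It vanishes otherwise. Thus

$$2s(1-b)\le s^2(2g-1)+2s\big((1-s-t)(1-b)+M\big).$$

This rearranges to $t(1-b)\le M+s(a+\tfrac12)$, again contradicting (3.6). ∎

**Theorem 3.6.** *If $X$ is $q$-admissible and has at most $n$ atoms, then $\operatorname{osc}X\le K_{n+1}$. If $q=2$, then $\operatorname{osc}X\le K_n=2^n-2$.*

*Proof.* Consider a closed interval of length $K_k$ that contains $0$ and misses some atom. By Lemma 3.3, extending it by $(q-1)K_k+2$ at a suitable end captures a new atom. The new interval has length $K_{k+1}$. Starting from $[0,0]$, of length $K_1$, we capture all atoms in at most $n$ steps.

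For $q=2$, start from $[z,z]$, where $z\in(-1,1)$ is an atom given by Lemma 3.4, and use Lemma 3.5. Now at most $n-1$ steps are needed. ∎

## 4. Uniform componentwise perturbation analysis

### 4.1. The role of the logarithmic derivative

In this subsection we assume

$$\alpha<1/q,\qquad\mathbf m>\mathbf 0,\qquad\Delta>0.\tag{4.1}$$

For $\tau\in[0,\Delta]$, let $\mathbf p_C(\tau)$ be the stochastic vector with the same support as $\mathbf p_C$ and with entries proportional to $p_{iC}^{1-\tau/\Delta}\tilde p_{iC}^{\,\tau/\Delta}$ there. On this support, put $\xi_{iC}=\frac{d}{d\tau}\log p_{iC}(\tau)$. This equals $\Delta^{-1}\log(\tilde p_{iC}/p_{iC})$ plus a term independent of $i$. Since the column sums are constant, we have

$$\sum_ip_{iC}(\tau)\xi_{iC}=0,\qquad\max_i\xi_{iC}-\min_i\xi_{iC}\le1.\tag{4.2}$$

By Lemma 2.1, the minimal solution $\mathbf m(\tau)$ is positive, stochastic and continuous. At $\mathbf m(\tau)$, the derivative of $\mathbf x\mapsto\alpha\mathcal P(\tau)\mathbf x^q$ has $1$-norm $q\alpha<1$. Hence $\mathbf m(\tau)$ is smooth, by the implicit function theorem. Set

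$$r_i=\frac{d}{d\tau}\log m_i(\tau).$$

Now fix $\tau$ and omit it from the notation. Draw $C$ at random with probabilities

$$w_\emptyset=1-\alpha,\qquad w_J=\alpha m_{j_1}\cdots m_{j_q},$$

and then draw an index $I$ from $\mathbf p_C$. Equation (2.1) reads $m_i=\sum_Cw_Cp_{iC}$, so $I$ has distribution $\mathbf m$. Put $Y_\emptyset=0$ and $Y_J=r_{j_1}+\dots+r_{j_q}$, and define

$$X=r_I,\qquad Y=Y_C,\qquad\xi=\xi_{IC}.$$

Conditionally on $C\ne\emptyset$, the variable $Y$ is distributed as a sum $\Sigma$ of $q$ independent copies of $X$.

**Proposition 4.1.** *Under (4.1), the variable $X$ is $q$-admissible, and*

$$X=\mathbb E[Y+\xi\mid I].\tag{4.3}$$

*Proof.* Differentiating $\sum_im_i=1$ gives $\mathbb EX=0$. Differentiating $m_i=\sum_Cw_Cp_{iC}$ gives

$$m_ir_i=\sum_Cw_Cp_{iC}(Y_C+\xi_{iC}).$$

This is (4.3), an instance of Fisher's identity for the score of a marginal distribution.

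Fix $c$, let $A$ be the event $\{X>c\}$, and put $u=\Pr(A\mid C)$. When $0<u<1$, (4.2) gives

$$\mathbb E[\xi\mathbf 1_A\mid C]=u(1-u)\big(\mathbb E[\xi\mid C,A]-\mathbb E[\xi\mid C,A^c]\big)\le u(1-u).$$

When $u\in\{0,1\}$, the left side is zero. Since $A$ is determined by $I$, (4.3) yields

$$\begin{aligned}\mathbb E(X-c)^+&=\mathbb E[(Y+\xi-c)\mathbf 1_A]\le\mathbb E[u(Y-c)+u(1-u)]\\&\le\mathbb E\psi(Y-c)=(1-\alpha)\psi(-c)+\alpha\,\mathbb E\psi(\Sigma-c).\end{aligned}$$

By Jensen's inequality, $\psi(-c)\le\mathbb E\psi(\Sigma-c)$. Hence the last expression does not decrease when $\alpha$ is replaced by $1/q$, and this is admissibility. ∎

### 4.2. Error bounds without a condition number

**Theorem 4.2.** *Let $\alpha\in(0,1)$. Let $(\mathbf v,\mathcal P)$ and $(\tilde{\mathbf v},\tilde{\mathcal P})$ be stochastic data with the same zero pattern, and define $\Delta$ by (2.2). The corresponding minimal solutions of (1.1) have the same support and satisfy*

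$$d_H(\tilde{\mathbf m},\mathbf m)\le(2^n-2)\,\Delta.$$

*For equation (2.1) of any degree $q\ge2$, they satisfy $d_H(\tilde{\mathbf m},\mathbf m)\le K_{n+1}\Delta$.*

*Proof.* We first reduce to (4.1), using Lemma 2.1. If $\Delta=0$, the data coincide.

The two solutions have the same support. This set contains the support of $\mathbf v$, and that of $\mathbf p_J$ whenever it contains all indices in $J$. Restricting both problems to it leaves stochastic data and increases neither $n$ nor $\Delta$. We may therefore assume $\mathbf m>\mathbf 0$.

The case $\alpha>1/q$ reduces to $\alpha'<1/q$ on dividing both solutions by $\mu$. The case $\alpha=1/q$ follows from $\alpha<1/q$ by continuity.

Under (4.1), Proposition 4.1 applies at every $\tau$, and the atoms of $X$ are the numbers $r_i(\tau)$. By Theorem 3.6, $r_i(\tau)-r_j(\tau)$ is at most $K_{n+1}$, and at most $2^n-2$ when $q=2$. The result follows from

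$$\log\frac{\tilde m_i}{m_i}-\log\frac{\tilde m_j}{m_j}=\int_0^\Delta\big(r_i(\tau)-r_j(\tau)\big)\,d\tau.\qquad∎$$

**Corollary 4.3.** *Let $\alpha\in(0,1)$, and let two sets of stochastic data satisfy $d(\tilde{\mathbf v},\mathbf v)\le\varepsilon$ and $d(\tilde{\mathcal P},\mathcal P)\le\varepsilon$ with $\varepsilon<1$. Then the minimal solutions of (1.1) satisfy (1.3).*

*Proof.* We have $\Delta\le\log\frac{1+\varepsilon}{1-\varepsilon}$, and both solutions have sum $\mu$. Apply Theorem 4.2 and (2.3). ∎

Because Theorem 4.2 includes $\alpha=1/2$, it also controls changes in $\alpha$.

**Corollary 4.4.** *In the quadratic case of Theorem 4.2, let the two problems have parameters $\alpha,\tilde\alpha\in(0,1/2)$. Then*

$$d_H(\tilde{\mathbf m},\mathbf m)\le(2^n-2)\left(\Delta+\left|\log\frac{\tilde\alpha(1-2\alpha)}{\alpha(1-2\tilde\alpha)}\right|\right).$$

*Proof.* By Theorem 4.2 and the triangle inequality, it suffices to change $\alpha$ alone. Let $\mathcal P_\alpha$ have columns $2\alpha\mathbf p_J+(1-2\alpha)\mathbf v$. The stochastic vector $\mathbf m$ solves $\mathbf x=\frac12\mathbf v+\frac12\mathcal P_\alpha\mathbf x^2$, so it is the minimal solution of that equation. The ratios of corresponding nonzero entries of $\mathcal P_{\tilde\alpha}$ and $\mathcal P_\alpha$ lie between $\tilde\alpha/\alpha$ and $(1-2\tilde\alpha)/(1-2\alpha)$. Apply Theorem 4.2 with parameter $1/2$. ∎

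Thus it suffices to know $\alpha$ and $1-2\alpha$ to high relative accuracy. The subtraction-free Newton method of [11] makes the same requirement on $1-2\alpha$.

## 5. Error bounds independent of the dimension

Identity (4.3) also shows that an entry can be very sensitive only if it is small. We use two classical facts about a random variable $V$ with values in an interval of length $\ell$. Its variance is at most $\ell^2/4$, and $\mathbb Ee^{V}\le e^{\mathbb EV+\ell^2/8}$ by Hoeffding's lemma [7].

**Theorem 5.1.** *Under the hypotheses of Theorem 4.2, the minimal solutions of (1.1) satisfy*

$$\|\tilde{\mathbf m}-\mathbf m\|_\infty\le\Delta.\tag{5.1}$$

*If $\beta=|1-2\alpha|>0$, then for each $i$ with $m_i>0$,*

$$\left|\log\frac{\tilde m_i}{m_i}\right|\le\big(e^{\Delta/(2\beta)}-1\big)\Big(\beta+\log\frac1{m_i}\Big).\tag{5.2}$$

*Proof.* We may assume (4.1), by the reductions in the proof of Theorem 4.2. Indeed, for $\alpha>1/2$, passing to $\alpha'=1-\alpha$ preserves $\beta$, and each bound for $\mathbf m/\mu$ implies the one for $\mathbf m$ because $\mu<1$. Fix $\tau$ and put $W=Y+\xi$.

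*Proof of (5.1).* By (4.2), $\mathbb E[\xi\mid C]=0$ and $\mathbb E\xi^2\le1/4$. Also $\mathbb EY^2=2\alpha\,\mathbb EX^2\le\mathbb EX^2$. Hence (4.3) gives

$$\mathbb E(W-X)^2=\mathbb EY^2+\mathbb E\xi^2-\mathbb EX^2\le\tfrac14.$$

For real $\theta$, expand $e^{\mathrm i\theta W}$ to first order, once around $X$ and once around $Y$. In both cases the linear term has mean zero, and the remainder has mean modulus at most $\theta^2/8$. With $\varphi=\mathbb Ee^{\mathrm i\theta X}$ and $z=1-\varphi$, it follows that

$$\frac{\theta^2}4\ge\big|\mathbb Ee^{\mathrm i\theta Y}-\varphi\big|=|1-\alpha+\alpha\varphi^2-\varphi|=|z|\,|\beta+\alpha z|.$$

From $|\varphi|\le1$ we get $|z|\le2$ and $2\operatorname{Re}z\ge|z|^2$. Therefore

$$|\beta+\alpha z|^2=\beta^2+2\alpha\beta\operatorname{Re}z+\alpha^2|z|^2\ge(\beta/2+\alpha)^2|z|^2=|z|^2/4.$$

Thus $|z|\le|\theta|/\sqrt2$, and

$$m_i(1-\cos\theta r_i)\le\operatorname{Re}z\le|\theta|/\sqrt2.$$

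If $r_i\ne0$, take $\theta=2\pi/(3|r_i|)$ to obtain $|m_i'(\tau)|=m_i|r_i|\le4\pi/(9\sqrt2)<1$. Integration over $[0,\Delta]$ gives (5.1).

*Proof of (5.2).* Let $\Lambda(\theta)=\mathbb Ee^{\theta X}$. By (4.3), Jensen's inequality, and Hoeffding's lemma applied conditionally on $C$,

$$\Lambda(\theta)\le\mathbb Ee^{\theta W}\le e^{\theta^2/8}\big(1-\alpha+\alpha\Lambda(\theta)^2\big).$$

If $\Lambda(\theta)=e^\beta$ for some $|\theta|<2\beta$, we would have

$$1\le e^{\theta^2/8}\big((1-\alpha)e^{-\beta}+\alpha e^\beta\big)\le e^{\theta^2/8-\beta^2/2}<1.$$

The middle step is Hoeffding's lemma for a variable with values $\pm\beta$ and mean $-\beta^2$. Since $\Lambda$ is continuous and $\Lambda(0)=1$, we conclude that $\Lambda(\pm2\beta)\le e^\beta$. In particular, $m_ie^{2\beta|r_i|}\le e^\beta$.

The positive function $L(\tau)=\beta-\log m_i(\tau)$ therefore satisfies $|L'|\le L/(2\beta)$. Integration gives $|L(\Delta)-L(0)|\le(e^{\Delta/(2\beta)}-1)L(0)$, which is (5.2). ∎

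For instance, if $\alpha=0.45$ and $m_i\ge10^{-16}$, the first-order coefficient of $\Delta$ in (5.2) is below $185$ in every dimension. It is essential in (5.1) that the perturbation is measured in relative terms: at $\alpha=1/2$, Example 1 has $m_2=\sqrt\delta$, which is not Lipschitz in $\delta$.

## 6. Extremal examples

The examples below use repeated powering, a familiar source of very small probabilities in recursive Markov chains [3]. We add a decay mechanism, which doubles the sensitivity at $\alpha=1/q$.

**Theorem 6.1.** *Fix $n,q\ge2$, $\Delta>0$ and $\varepsilon\in(0,1)$.*

1. *For every $\alpha\in(0,1)$, the supremum of $d_H(\tilde{\mathbf m},\mathbf m)$ over pairs of stochastic data at distance $\Delta$ is at least $K_n\Delta/2$.*
2. *For $\alpha=1/q$, this supremum is at least $K_n\Delta$. In particular, for $q=2$ and $\alpha=1/2$ it equals $(2^n-2)\Delta$.*
3. *For $q=2$ and $\alpha=1/2$, the exponent $2^n-2$ in (1.3) cannot be replaced by any number smaller than $2^{n-1}-1$.*

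*Proof.* By Lemma 2.1 we may assume $\alpha\le1/q$. Let $\mathbf e_k$ be the coordinate vectors, and take $\mathbf v=\mathbf e_1$. For $\sigma,\rho\in(0,1)$, define

$$\mathbf p_J=\begin{cases}(1-\sigma)\mathbf e_k+\sigma\mathbf e_{k+1},&J=(k,\dots,k),\ k<n,\\(1-\rho)\mathbf e_k+\rho\,\mathbf e_1,&J\text{ a permutation of }(k,1,\dots,1),\ k\ge2,\\\mathbf e_{\max J},&\text{otherwise.}\end{cases}$$

Then $\mathbf m>\mathbf 0$. For $k\ge2$, put $s_k=m_k+\dots+m_n$. Summing rows $k,\dots,n$ of (2.1) gives

$$s_k=\alpha\big(1-(1-s_k)^q-q\rho m_1^{q-1}s_k+\sigma m_{k-1}^q\big).$$

With $h(s)=qs-1+(1-s)^q$, this becomes

$$\big(1-q\alpha+q\alpha\rho m_1^{q-1}\big)s_k+\alpha h(s_k)=\alpha\sigma m_{k-1}^q.\tag{6.1}$$

The function $h$ is continuous, positive on $(0,1]$, and $O(s^2)$ at zero.

Fix $\rho$ and let $\sigma\to0$. By (6.1), $h(s_k)\le\sigma$, so $s_k\to0$ and $m_1\to1$. Using (6.1) again,

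$$s_k\sim\lambda m_{k-1}^q,\qquad\lambda=\frac{\alpha\sigma}{1-q\alpha+q\alpha\rho}.$$

In particular $s_{k+1}=o(m_k)$ for $k<n$, so $m_k\sim s_k$ for all $k\ge2$. By induction,

$$m_n\sim\lambda^{1+q+\dots+q^{n-2}}=\lambda^{K_n/2}.\tag{6.2}$$

For part 1, multiply the odds $\sigma/(1-\sigma)$ by $e^\Delta$ and keep $\rho$ fixed. The data move by exactly $\Delta$. As $\sigma\to0$, we have $\tilde\sigma/\sigma\to e^\Delta$. Hence $\tilde m_1/m_1\to1$ and $\tilde m_n/m_n\to e^{K_n\Delta/2}$.

For part 2, also divide the odds $\rho/(1-\rho)$ by $e^\Delta$. The distance is still $\Delta$, because $\sigma$ and $\rho$ occur in different columns. Now $\lambda=\sigma/(q\rho)$. Letting first $\sigma\to0$ and then $\rho\to0$, we get $\tilde m_1/m_1\to1$ and $\tilde m_n/m_n\to e^{K_n\Delta}$. Equality for $q=2$ follows from Theorem 4.2.

For part 3, take $\sigma,\rho\le1/2$, $\tilde\sigma=(1+\varepsilon)\sigma$ and $\tilde\rho=(1-\varepsilon)\rho$. Then $d(\tilde{\mathcal P},\mathcal P)=\varepsilon$, and (6.2) gives

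$$\frac{\tilde m_n}{m_n}\to\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{2^{n-1}-1}\qquad\text{as }\sigma\to0.\qquad∎$$

## 7. Conclusions

Under stochastic relative perturbations, the componentwise sensitivity of the minimal solution of (1.1) is bounded in terms of $n$ alone. In Hilbert's metric, the best constant valid for all $\alpha$ is exactly $2^n-2$. The singularity at $\alpha=1/2$ raises the worst case by at most a factor $2$ over any other value of $\alpha$.

Two constants remain undetermined. For $q\ge3$, the best Lipschitz constant at $\alpha=1/q$ lies between $K_n$ and $K_{n+1}$. The best exponent in (1.3) lies between $2^{n-1}-1$ and $2^n-2$. Our results do not cover the non-minimal stochastic solutions that exist for $\alpha>1/2$, which can disappear under perturbation [10].
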